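# How Fast Does a Durable Age on a Grid? The Bias of Discretized Replacement Problems Using Arbitrary, Uniform, and Random Grids

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper explains the downward bias that Rust (1997b) observed when he solved a replacement problem by restricting its transition density to a grid and renormalizing. For exponential wear with mean $1/\lambda$, and for its double exponential smoothing, I show that the embedded chain on any one-dimensional grid is a birth and death process observed at Poisson times. I then prove a sharp inequality: apart from endpoint factors, no choice of points and positive weights gives a larger expected discount factor for crossing an interval than equal spacing with equal weights. In the limit of short time periods, with $N=O(\lambda)$ points in $[0,L]$, it follows that costs are strictly underestimated by every sequence of grids whose first point tends to the origin and whose weight ratios are subexponential in $\lambda$. I also give an exact formula for the speed of aging on stationary grids. In the same limit, random grids have a critical size $N=\lambda L$, at or below which the computed durable does not age at all. Without smoothing, the error of a random grid at the origin loses its systematic sign only when $N$ reaches the order of $\lambda^3$.

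## 1. Introduction

This paper studies the speed at which the state drifts in a discretized Markovian decision process (MDP). Given a transition density $p$, a *grid* $s_1<\cdots<s_N$ in $[0,L]$, and weights $w_i>0$, the *embedded MDP* uses the transition probabilities

$$p_N(s_j|s)=\frac{w_j\,p(s_j|s)}{\sum_i w_i\,p(s_i|s)}. \tag{1.1}$$

Gaussian quadrature gives the method of Tauchen and Hussey (1991). Random points with equal weights give the method of Rust (1997a).

Rust (1997b) compared these and other grids in a replacement problem with exponentially distributed wear. All of them produced a cost function $V_N$ below the true cost function $V$. He suggested an explanation based on Jensen's inequality and the minimum in Bellman's equation, but noted that it would not account for a bias in every realization. His two-dimensional experiments also led him to conjecture that grids must reach a critical density before they work.

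I approach these observations by asking *how fast the durable ages in the embedded MDP, and which grid makes it age fastest.* Let the mean wear per period be $1/\lambda$, and let $\theta=N/(\lambda L)$ be the number of grid points per mean step. For large $\lambda L$ and no smoothing, the speed of aging as a fraction of the true speed is

$$v=\begin{cases}\left[\theta\left(e^{1/\theta}-1\right)\right]^{-1}&\text{for uniform grids,}\\[4pt] \left[\theta\displaystyle\int_0^\infty \exp\left(-\theta\int_0^t\frac{1-e^{-y}}{y}\,dy\right)dt\right]^{-1}&\text{for random grids with }\theta>1,\\[8pt] 0&\text{for random grids with }\theta\le1.\end{cases} \tag{1.2}$$

The main result, Theorem 3.1, is an inequality for every finite one-dimensional grid and all positive weights. It allows Rust's double exponential smoothing, under which the chain can jump any distance in either direction. In the limit of short periods, it implies that no uniformly distributed sequence of equally weighted grids of a given density has a smaller bias than equal spacing. This includes the Sobol' and Tezuka grids. The proof that costs are underestimated uses only replacement dates fixed in advance, so the bias does not come from the minimum in Bellman's equation.

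Kristensen, Mogensen, Moon and Schjerning (2021) proved Gaussian limit theorems for smoothed versions of Rust's method when the problem is fixed and $N\to\infty$. Bray (2022) showed how restrictive the conditions are under which the method is tractable in high dimensions. These results do not determine the sign of the error on a given grid.

The closest mathematical work concerns the *Mott random walk* of solid state physics. The smoothed embedded chain, with its self-transitions deleted, is that walk in an external field and without energy marks. Caputo and Faggionato (2009) and Faggionato, Gantert and Salvi (2018) showed that exponential moments of the gaps govern its diffusivity and the positivity of its speed. The threshold $\theta=1$ in (1.2) is an instance of their moment condition. Theorem 4.1 goes further for the unmarked walk by expressing the speed explicitly in terms of the gaps. Procaccia and Rosenthal (2012) and Lampert and Shapira (2013) studied the optimality of equally spaced drifts for a different, nearest neighbor walk. I know of no earlier version of either Theorem 3.1 or the formula in Theorem 4.1.

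Section 2 describes the problem and its short-period limit. Section 3 treats arbitrary grids. Section 4 treats stationary and random grids and gives a correction for the bias in speed. Section 5 shows what changes in two dimensions, and Section 6 concludes.

## 2. Background on the Replacement Problem and Its Short-Period Limit

### 2.1 The True and Embedded Problems

The operating cost $c$ is continuous and strictly increasing on $[0,L]$, with $c(s)=c(L)$ for $s>L$. Replacement costs $K/(1-\beta)$, where $K>0$ and $\beta$ is the discount factor. Fix $\sigma\in[0,1)$ and put

$$k(x)=e^{-x}\quad(x\ge0),\qquad k(x)=e^{x/\sigma}\quad(x<0),$$

with $k(x)=0$ for $x<0$ when $\sigma=0$. The density $p(s'|s)$ on $[0,\infty)$ is proportional to $k(\lambda(s'-s))$. The case $\sigma=0$ is the unsmoothed problem, and Rust's smoothing parameter is my $\sigma/\lambda$.

I multiply all value functions by $1-\beta$. If $P$ is the Markov operator for keeping the durable, Bellman's equation is

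$$V(s)=\min\big[(1-\beta)c(s)+\beta PV(s),\;K+V(0)\big].$$

Equivalently, if $X_t$ is the chain that is never replaced and $\tau$ ranges over stopping times,

$$V(s)=\inf_\tau E_s\Big\{(1-\beta)\sum_{t<\tau}\beta^tc(X_t)+\beta^\tau\big(K+V(0)\big)\Big\}. \tag{2.1}$$

The function $V_N$ computed by policy iteration satisfies the same equations with (1.1) in place of $p$. Its domain is the grid together with $0$. I always compare $V_N$ and $V$ at the same $\sigma$, so their difference is due to discretization alone.

### 2.2 The Short-Period Limit

**Definition 2.1:** *In the short-period limit, $\lambda\to\infty$ and $\beta=1-r/\lambda$, while $c,K,L,\sigma$ and $r>0$ are fixed. The density of the grid is $\theta_N=N/(\lambda L)$.*

The limiting problems are deterministic. Let $D(t)$ be the wear accumulated in time $t$, where $D$ is continuous and nondecreasing and $D(0)=0$. Put $J_D(s,T)=\int_0^Tre^{-rt}c(s+D(t))\,dt$ and

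$$U_D(0)=\min_{0<T\le\infty}\frac{J_D(0,T)+Ke^{-rT}}{1-e^{-rT}},\qquad U_D(s)=\min_{0\le T\le\infty}\big[J_D(s,T)+e^{-rT}(K+U_D(0))\big].$$

The function $U_D$ is continuous. I write $U_v$ when $D(t)=vt$. Whenever I take the short-period limit, I assume that the true replacement threshold lies below $L$:

$$K+U_{1-\sigma}(0)<c(L). \tag{2.2}$$

**Lemma 2.1:** *In (b) and (c), take the short-period limit, with suprema over the domain of $V_N$.*

*(a) If $D_1<D_2$ on $(0,\infty)$ and $K+U_{D_2}(0)<c(L)$, then $U_{D_1}<U_{D_2}$ on $[0,L]$.*

*(b) If $\sup_s\Pr_s\{X_{\lfloor\lambda t\rfloor}>s+D(t)+\epsilon\}\to0$ for all $t,\epsilon>0$, then $\limsup\,\sup_s(V_N-U_D)\le0$.*

*(c) If $\min(X_{\lfloor\lambda t\rfloor},L)-\min(s+vt,L)\to0$ in probability, uniformly on bounded time intervals and in the initial state $s$, then $\sup_s|V_N-U_v|\to0$. The same holds for the true chain and $V$ on $[0,L]$.*

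**Proof:** (a) Use the optimal dates for $D_2$ in the problem with $D_1$. This strictly lowers the cost at $0$, since the optimal $T$ there is positive. It then strictly lowers the cost at $s$ unless $s=L$ and $T=\infty$, a case excluded by the hypothesis.

(b) Deterministic stopping times in (2.1) give

$$V_N(s)\le\min_T\big[J_D(s,T)+e^{-rT}(K+V_N(0))\big]+o(1) \tag{2.3}$$

uniformly in $s$. Taking $s=0$ shows that $\limsup V_N(0)\le U_D(0)$. Substituting this in (2.3) gives the claim.

(c) Uniform convergence of the paths makes (2.3) an equality. At $s=0$, pass to any limit point of $V_N(0)$. The minimum cannot be attained at $T=0$ because $K>0$, so the limit point equals $U_v(0)$. ∎

There is a simple sufficient condition for (c) when $v>0$. Suppose that the steps have second moments $O(\lambda^{-2})$. Suppose also that, for each $\epsilon>0$, $\lambda$ times the mean step is at least $v-o(1)$ on $[0,L-\epsilon]$ and equals $v+o(1)$ on $[\epsilon,L-\epsilon]$. Doob's inequality then makes the martingale part of $X$ uniformly small, and the hypothesis of (c) follows. The true chain satisfies this condition with $v=1-\sigma$. Hence $V\to U_{1-\sigma}$ uniformly on $[0,L]$.

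## 3. Bounds for Arbitrary Grids and Weights

### 3.1 The Embedded Chain as a Birth and Death Process

Put $x_i=\lambda s_i$ and $\Delta_i=x_{i+1}-x_i$, and define

$$Z(x)=\sum_jw_jk(x_j-x),\qquad Z_i=Z(x_i),\qquad P_{ij}=\frac{w_jk(x_j-x_i)}{Z_i}.$$

For $\sigma>0$ let $b=1/\sigma$ and $\delta=b-1$. Formulas for $\sigma=0$ are read as limits as $b\to\infty$.

When $\sigma>0$, any function $g(x)=Ae^x+\sum_ja_jk(x_j-x)$ is continuous, and

$$g''+\delta g'=bg\ \text{ off the grid},\qquad g'(x_j+)-g'(x_j-)=-(1+b)a_j. \tag{3.1}$$

Consequently the Wronskian $W=e^{\delta x}(g'Z-gZ')$ is constant between grid points.

The next lemma uses the classical fact that Green's matrices of second order equations have tridiagonal inverses (Gantmacher and Krein, 2002; see also Rybicki and Press, 1995).

**Lemma 3.1:** *For every grid and all positive weights, $P=(I-Q)^{-1}$, where $Q$ is the generator of a birth and death process $\xi$ with rates*

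$$Q_{i,i+1}=\frac{Z_{i+1}}{w_i(e^{\Delta_i}-e^{-b\Delta_i})},\qquad Q_{i+1,i}=\frac{Z_i}{w_{i+1}(e^{b\Delta_i}-e^{-\Delta_i})}.$$

*Thus $X_n=\xi(\Gamma_n)$, where $\Gamma_n$ are the arrival times of an independent Poisson process of rate one.*

**Proof:** Given a vector $f$, let $F=Pf$. Suppose $\sigma>0$, and put $\pi_i=w_iZ_ie^{\delta x_i}$. Both $P$ and $Q$ are reversible with respect to $\pi$.

Take $g(x)=\sum_jw_jf_jk(x_j-x)$, so that $g(x_i)=Z_iF_i$. On $(x_i,x_{i+1})$, writing $g$ and $Z$ as combinations of $e^x$ and $e^{-bx}$ gives

$$W=(1+b)\,\pi_iQ_{i,i+1}(F_{i+1}-F_i).$$

Outside $[x_1,x_N]$, $g$ is proportional to $Z$ on each half line, so $W=0$. By (3.1), $W$ jumps at $x_i$ by $(1+b)\pi_i(F_i-f_i)$. Hence $QF=F-f$.

If $\sigma=0$, the same equation follows from $Z_iF_i=w_if_i+e^{-\Delta_i}Z_{i+1}F_{i+1}$ and $Z_i=w_i+e^{-\Delta_i}Z_{i+1}$. ∎

Let $\rho_i=1/(\pi_iQ_{i,i+1})$. During a passage from $i$ to $i+1$, the process $\xi$ spends expected time $\pi_j\rho_i$ at each $j\le i$. The mean passage time is therefore

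$$m_i=\frac{e^{\Delta_i}-e^{-b\Delta_i}}{Z_iZ_{i+1}}\sum_{j\le i}w_jZ_je^{-\delta(x_i-x_j)}. \tag{3.2}$$

### 3.2 The Extremal Property of Equal Spacing

Let $\kappa=(b+1)/2$ and $\ell=(b-1)/2$. For $z\in(0,1)$ and $h\ge0$ define

$$\psi_z(h)=\begin{cases}\operatorname{arccosh}\big[z\cosh\ell h+(1-z)\cosh\kappa h\big]-\ell h&\text{if }\sigma>0,\\ \log\big[z+(1-z)e^h\big]&\text{if }\sigma=0.\end{cases}$$

Let $\tau(y)$ be the first $t$ for which $X_t\ge y$.

To see what $\psi_z$ measures, consider the doubly infinite grid with equal weights and $\Delta_i=h$. The index of $X_t$ is a random walk. Its steps have moment generating function

$$t\mapsto\frac{\cosh\kappa h-\cosh\ell h}{\cosh\kappa h-\cosh(\ell h+t)},$$

or $(e^h-1)/(e^h-e^t)$ if $\sigma=0$. This equals $1/z$ at $t=\psi_z(h)<h$. The overshoot of any level is geometric and independent of the passage time. Optional stopping therefore gives

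$$E_{s_i}z^{\tau(s_{i+n})}=\frac{1-e^{\psi_z(h)-h}}{1-e^{-h}}\;e^{-n\psi_z(h)}.$$

The exponent in the following theorem thus cannot be improved.

**Theorem 3.1:** *Let $0\le\sigma<1$ and $0<z<1$. For every grid, all positive weights, and all $i<j$, put $n=j-i$ and $h=(x_j-x_i)/n$. Then*

$$E_{s_i}z^{\tau(s_j)}\le C\max\left(1,\frac{Z_j}{Z_i}\right)e^{-n\psi_z(h)}, \tag{3.3}$$

*where $C=1$ if $\sigma=0$ and $C=\sqrt{6b/(1-z)}$ if $\sigma>0$.*

**Proof:** Suppose first that $\sigma=0$. A transition can be generated by scanning the grid upward from the current state, stopping at $s_l$ with probability $w_l/Z_l$. Write this probability as $1-e^{-t_l}$. The numbers of landings at the points $s_l$ before they are passed are independent geometric variables, as in the theory of weak records (Vervaat, 1973). Their generating functions are $e^{-\psi_z(t_l)}$. Hence, for $s<y\le s_N$,

$$E_sz^{\tau(y)}=z\exp\Big(-\sum_{s\le s_l<y}\psi_z(t_l)\Big),\qquad \sum_{s\le s_l<y}t_l=\lambda(y-s)-\log\frac{Z(\lambda y)}{Z(\lambda s)}. \tag{3.4}$$

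The second identity follows by telescoping, since $e^{-x}Z(x)$ is constant between grid points and falls by the factor $e^{-t_l}$ at $x_l$. The function $\psi_z$ is convex with slope in $(0,1)$, so its tangent at $h$ gives (3.3).

Now let $\sigma>0$.

*Step 1: a supermartingale.* Define a positive vector $f$ by $f_l=e^{x_l}/Z_l+z(Pf)_l$, and put

$$g(x)=e^x+z\sum_lw_lf_lk(x_l-x).$$

Then $g(x_l)=Z_lf_l$. The Wronskian of $g$ and $Z$ vanishes to the left of $x_1$, and it jumps at $x_l$ by $(1+b)(1-z)\pi_lf_l>0$. Thus $f$ is increasing. Since $z^tf(X_t)$ is a supermartingale,

$$E_{s_i}z^{\tau(s_j)}\le f_i/f_j. \tag{3.5}$$

*Step 2: eliminating the weights.* Let $u=Z'/Z$ and $\omega=g'/g-zu$. By (3.1), each jump of $g'/g$ is $z$ times the corresponding jump of $u$. Therefore $\omega$ is continuous.

Both $u$ and $g'/g$ take values in $[-b,1]$, and off the grid both solve $u'=b-\delta u-u^2$. It follows that

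$$\omega'=(1-z)(b+zu^2)-(\delta+2zu)\omega-\omega^2. \tag{3.6}$$

To the left of $x_1$ we have $\omega=1-z$. Since $\delta+2zu\le2b$, the right side of (3.6) is positive whenever $0\le\omega\le(1-z)/3$. Hence

$$(1-z)/3\le\omega\le2b\quad\text{everywhere}. \tag{3.7}$$

*Step 3: an identity on each gap.* Fix a gap of length $\Delta$. Let $p$, $q$ and $\eta$ be the increments across it of $\log(e^{\ell x}Z)$, $\log(e^{\ell x}g)$ and $\frac12\log\omega$, respectively.

Both $e^{\ell x}Z$ and $e^{\ell x}g$ solve $Y''=\kappa^2Y$. If such a solution has logarithmic increment $p$, then $(Y'/Y)\sinh(\kappa\Delta)/\kappa$ equals $e^p-\cosh\kappa\Delta$ at the left end and $\cosh\kappa\Delta-e^{-p}$ at the right end. The endpoint values $\omega_-$ and $\omega_+$ therefore satisfy

$$\begin{aligned}\omega_-\sinh(\kappa\Delta)/\kappa&=e^q-ze^p-(1-z)\big[\cosh\kappa\Delta+(\ell/\kappa)\sinh\kappa\Delta\big],\\ \omega_+\sinh(\kappa\Delta)/\kappa&=-e^{-q}+ze^{-p}+(1-z)\big[\cosh\kappa\Delta-(\ell/\kappa)\sinh\kappa\Delta\big].\end{aligned}$$

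Substituting these in $e^\eta\omega_-=e^{-\eta}\omega_+$ gives

$$\cosh(q+\eta)=\nu_1\cosh(p+\eta)+\nu_2\cosh(\kappa\Delta+\eta)+\nu_3\cosh(\kappa\Delta-\eta),$$

where $\nu_1=z$, $\nu_2=(1-z)(1+\ell/\kappa)/2$ and $\nu_3=(1-z)(1-\ell/\kappa)/2$. These coefficients are positive and sum to one.

Moreover $q+\eta>0$, because (3.6) implies

$$\frac{d}{dx}\log\big(e^{\ell x}g\sqrt\omega\big)=\frac\omega2+\frac{(1-z)(b+zu^2)}{2\omega}>0.$$

Thus, with $M(a)=\operatorname{arccosh}\sum_l\nu_l\cosh a_l$ for $a\in R^3$,

$$q+\eta=M(p+\eta,\;\kappa\Delta+\eta,\;\kappa\Delta-\eta). \tag{3.8}$$

*Step 4: convexity.* The mean $M$ is convex. This is a case of the theory of means in Hardy, Littlewood and Pólya (1934, Chapter III), and it can be checked directly. Along a line with direction $d$ that avoids the origin,

$$M'\sinh M=\sum\nu_ld_l\sinh a_l,\qquad M''\sinh M+(M')^2\cosh M=\sum\nu_ld_l^2\cosh a_l.$$

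By Jensen's inequality,

$$\sum\nu_l\frac{\sinh^2a_l}{\cosh a_l}=\cosh M-\sum\frac{\nu_l}{\cosh a_l}\le\frac{\sinh^2M}{\cosh M}.$$

The Cauchy–Schwarz inequality now gives $(M')^2\cosh M\le\sum\nu_ld_l^2\cosh a_l$, so $M''\ge0$. Continuity covers lines through the origin.

*Step 5: summation.* At $a=(\ell h,\kappa h,\kappa h)$ we have $M(a)=\psi_z(h)+\ell h$. The gradient there has components $\mu_l=\nu_l\sinh a_l/\sinh M(a)\ge0$, and $\mu_2\ge\mu_3$. Concavity of $\sqrt{t^2-1}$ gives $\sum\mu_l\le1$.

Bound (3.8) below by the tangent plane at $a$, and sum over the $n$ gaps. Let $\zeta=\log(Z_j/Z_i)$ and $\bar\eta=\sum\eta$. Since $\sum p=n\ell h+\zeta$ and $\sum\Delta=nh$,

$$\log\frac{f_j}{f_i}=\sum(q-p)\ge n\psi_z(h)-(1-\mu_1)\zeta-(1-\mu_1-\mu_2+\mu_3)\bar\eta.$$

Both coefficients in parentheses lie in $[0,1]$, and $\bar\eta\le\log C$ by (3.7). Substitution in (3.5) completes the proof. ∎

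### 3.3 The Sign of the Bias

The mean step on the equally spaced grid of density $\theta=1/h$, in units of $1/\lambda$, is

$$v_u(\theta)=\frac{h}{e^h-1}-\frac{h}{e^{bh}-1}.$$

The function $1/(e^x-1)-1/x$ increases strictly to $0$, so $v_u(\theta)<1-\sigma$. Differentiating $\psi_z$ at $z=1$ gives

$$\varphi(h):=\lim_{z\uparrow1}\frac{\psi_z(h)}{\log(1/z)}=\frac{h}{v_u(1/h)}>\frac h{1-\sigma}. \tag{3.9}$$

The function $\psi_z$ is convex, nonnegative, and zero at the origin (for $\sigma>0$, convexity follows from Step 4). Hence $n\psi_z(x/n)$ is nondecreasing in $x$ and nonincreasing in $n$. Also, $\varphi$ is an increasing bijection of $[0,\infty)$.

**Theorem 3.2:** *In the short-period limit, consider any grids and weights with $\theta_N\le\bar\theta<\infty$, $s_1\to0$, and $\log(\max w_i/\min w_i)=o(\lambda)$.*

*(a) There is an $\epsilon_0>0$, depending only on $\bar\theta,c,K,L,r,\sigma$, such that*

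$$\limsup\,\max_i\,[V_N(s_i)-V(s_i)]\le-\epsilon_0.$$

*(b) If also $\theta_N\to\theta>0$ and the empirical distribution of the grid tends to the uniform distribution on $[0,L]$, then*

$$\limsup\,\max_i\,[V_N(s_i)-U_{v_u(\theta)}(s_i)]\le0,$$

*where $U_{v_u(\theta)}<U_{1-\sigma}=\lim V$. For equal spacing and equal weights, $\max_i|V_N(s_i)-U_{v_u(\theta)}(s_i)|\to0$.*

**Proof:** The first step from $0$ exceeds $s_1+\epsilon$ with probability at most $e^{o(\lambda)-\lambda\epsilon}$. It therefore suffices to start the chain on the grid. At grid points, $Z_j/Z_i\le N\max w/\min w=e^{o(\lambda)}$.

Suppose each interval of length $d$ contains at most $(A+o(1))\lambda$ grid points. Apply Theorem 3.1 to the first $s_j\ge s_i+d$, if there is one. Markov's inequality gives, uniformly in $i$,

$$\Pr_{s_i}\{\tau(s_i+d)\le\lambda t\}\le\exp\big(\lambda\,[\,t\log(1/z)-A\psi_z(d/A)+o(1)\,]\big).$$

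If $t<A\varphi(d/A)$, the right side tends to zero for a fixed $z$ close enough to $1$.

For (a), take $A=\bar\theta L$. Lemma 2.1(b) applies with $D(t)=A\varphi^{-1}(t/A)$. By (3.9), $D(t)<(1-\sigma)t$ for $t>0$. Lemma 2.1(a) then shows that $\epsilon_0=\min_{[0,L]}(U_{1-\sigma}-U_D)$ is positive.

For (b), take $A=\theta d$, which gives $D(t)=v_u(\theta)t$. The equally spaced grid satisfies the sufficient condition following Lemma 2.1 with $v=v_u(\theta)$. ∎

Part (a) covers Gauss–Legendre grids, whose weight ratios grow polynomially in $N$. Part (b) covers every low discrepancy sequence with equal weights.

## 4. Exact Results for Stationary and Random Grids

### 4.1 A Formula for the Speed

All weights in this section equal one. To obtain a bias correction at the same time as the speed, I allow the diagonal term $k(0)=1$ to be replaced by $\alpha\in[0,1]$ before normalizing. The symbol $Z_j$ keeps its earlier meaning. The embedded chain has $\alpha=1$, and the unmarked Mott walk has $\alpha=0$.

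**Theorem 4.1:** *Let the gaps $(\Delta_i)_{i\in\mathbb Z}$ be positive, stationary and ergodic, with finite mean $h$. Take $\lambda=1$ and $x_0=0$. For $0\le\sigma<1$, the position of the chain after $t$ steps, divided by $t$, converges almost surely to*

$$v=h\Big/E\Big\{\frac{e^{\Delta_0}-e^{-b\Delta_0}}{Z_0Z_1}\sum_{j\le0}(Z_j-1+\alpha)e^{\delta x_j}\Big\}, \tag{4.1}$$

*where $v=0$ if the expectation is infinite.*

**Proof:** I apply the passage time method of Solomon (1975) to $\xi$. Almost surely $x_i/i\to h$ as $|i|\to\infty$, so $\Delta_i=o(|i|)$ and $1\le Z_i=O(|i|+1)$.

If $\sigma>0$, these bounds and $\Delta\le e^\Delta-e^{-b\Delta}\le e^\Delta$ imply

$$\sum_{l\ge i}\rho_l=e^{-\delta hi+o(|i|)}.$$

The probability of ever reaching $j<i$ from $i$ is $\sum_{l\ge i}\rho_l/\sum_{l\ge j}\rho_l$. Hence $\xi$ is transient to the right. By the Borel–Cantelli lemma, its ratio to its running maximum tends to one. If $\sigma=0$, both facts are immediate.

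Given the grid, the successive passages from $i$ to $i+1$ are independent. Each can be generated by the same rule from the shifted grid and independent randomness, so they form a stationary ergodic sequence. In particular their durations have an infinite sum, and $\xi$ does not explode.

The calculation in Lemma 3.1 still gives $(I-Q)Pf=f$ for bounded $f$. In the absence of explosion this equation has only one bounded solution. Thus the chain with $\alpha=1$ is again $X_n=\xi(\Gamma_n)$.

Now let $f_j=1-(1-\alpha)/Z_j$ and $A(t)=\int_0^tf(\xi(t'))\,dt'$. The mean increase of $A$ during one passage is the expectation in (4.1). The ergodic theorem therefore gives $A(t)\to\infty$ and $\xi(t)/A(t)\to v$.

The chain with diagonal $\alpha$ is obtained from $X$ by deleting each self-transition independently with probability $1-\alpha$. A step from $j$ is retained with probability $f_j$. By the conditional Borel–Cantelli lemma, the number retained among the first $n$ steps is asymptotic to $\sum_{l<n}f(X_l)$. Given $\xi$, this sum is asymptotic to $A(\Gamma_n)$, by the strong law for Poisson integrals of functions with values in $[0,1]$. ∎

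### 4.2 Correcting the Diagonal

Let $\sigma=0$ and $R=\sum_{j>0}e^{-x_j}=Z_0-1=e^{-\Delta_0}Z_1$. Then $\log(1+1/R)=\Delta_0+\log Z_0-\log Z_1$. Averaging this identity along the grid shows that $h=E\log(1+1/R)$. Formula (4.1) becomes

$$v=\frac{E\int_R^{R+1}dy/y}{E\big\{\alpha/R+(1-\alpha)/(R+1)\big\}}. \tag{4.2}$$

So (1.1) amounts to a left endpoint rule for integrating a decreasing function, which is why its error has one sign.

**Corollary:** *Let $\sigma=0$, so that the true speed is $1$. For every grid in Theorem 4.1, $v<1$ when $\alpha=1$ and $v>1$ when $\alpha=0$. If $E(1/R)<\infty$, exactly one $\alpha\in(0,1/2)$ gives $v=1$. For independent exponential gaps of mean $1/\theta$, with $\theta>3$,*

$$\frac1v-1\ge\frac1{2\theta}\quad\text{if }\alpha=1,\qquad 0<\frac1v-1\le\frac{\theta}{6(\theta-1)(\theta-2)(\theta-3)}\quad\text{if }\alpha=\tfrac12.$$

**Proof:** The integrand $1/y$ is decreasing and convex. The trapezoid rule exceeds its integral over $[R,R+1]$ by a positive amount no larger than $1/(6R^3)$. The denominator of (4.2) is affine and increasing in $\alpha$ when $E(1/R)<\infty$. This proves the qualitative claims.

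Jensen's inequality gives $E(1/R)\ge e^h-1$, which is enough for the first bound. For exponential gaps, $R$ has the generalized Dickman distribution, and Campbell's formula gives

$$Ee^{-tR}=\exp\Big(-\theta\int_0^t\frac{1-e^{-y}}y\,dy\Big)\le(1+t)^{-\theta}. \tag{4.3}$$

Hence $ER^{-3}=\frac12\int_0^\infty t^2Ee^{-tR}dt\le[(\theta-1)(\theta-2)(\theta-3)]^{-1}$. ∎

### 4.3 The Critical Density of Random Grids

From now on $\alpha=1$. Let $v_r(\theta)$ be the speed (4.1) for independent exponential gaps of mean $1/\theta$. For $\sigma=0$, integrating (4.3) over $t$ gives the expression in (1.2).

**Theorem 4.2:** *Let $0\le\sigma<1$, and let the grid consist of $N$ independent uniform draws from $[0,L]$. In the short-period limit with $\theta_N\to\theta\in(0,\infty)$,*

$$\max_i|V_N(s_i)-U_{v_r(\theta)}(s_i)|\to0\quad\text{in probability}.$$

*The speed $v_r(\theta)$ is positive exactly when $\theta>1$. For $\theta\le1$ the limit is $\min[c(s),K+c(0)]$, the value of a durable that never ages.*

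**Proof:** Let $(Y_i)_{i\in\mathbb Z}$ be independent standard exponentials. Realize the rescaled spacings of the grid as $h_NY_0,\ldots,h_NY_N$, where $h_N=\lambda L/\sum_0^NY_i\to h=1/\theta$. Let $m_i^N$ be the mean passage time (3.2) for this grid. Let $m_i$ be its counterpart for the infinite grid with gaps $hY_i$. I argue conditionally on $(Y_i)$, outside a null set.

*Step 1: $\theta>1$.* Choose $h'\in(h,1)$, and let $\bar Z_j$ be computed from the infinite grid with gaps $hY_i/2$. Define

$$\bar m_i=e^{h'Y_i}\sum_{j\le i}(i-j+1)\,\bar Z_j\,e^{-\delta h(Y_j+\cdots+Y_{i-1})/2}.$$

The variables $\bar Z_j$ and the sum have moments of all orders, by Minkowski's inequality. Since $h'<1$, Hölder's inequality gives $E\bar m_0<\infty$. Consequently $\sum_{1\le i\le N}\bar m_i=O(N)$ and $\max_{1\le i\le N}\bar m_i=o(N)$. Also $m_i\le\bar m_i$, so $v_r(\theta)=h/Em_0>0$. For large $N$, $\bar m_i$ dominates $m_i^N$ even if the $j$th term of (3.2) is multiplied by $i-j+1$.

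Consider the finite grids whose index range contains $[i-n,i+n]$ and whose gaps are $h''Y_l$, with $|h''-h|\le1/n$. Let $\epsilon_i(n)$ be the supremum of the absolute difference between $m_i$ and the corresponding passage mean in such a grid. For large $n$, $\epsilon_i(n)\le\bar m_i$, and $\epsilon_i(n)\to0$ by dominated convergence in the series. The ergodic theorem gives

$$\limsup_N\frac1N\sum_{i=1}^{N-1}|m_i^N-m_i|\le E\epsilon_0(n)\to0. \tag{4.4}$$

By the Markov property, the second moment of the passage time from $i$ to $i+1$ is

$$2\sum_{j\le i}\pi_j\rho_i\,(m_j^N+\cdots+m_i^N)\le2\bar m_i\max_{1\le l\le N}\bar m_l.$$

The passage times are independent, and their variances sum to $o(N^2)$. By (4.4), the ergodic theorem and Chebyshev's inequality, the time $\xi$ takes to cross $[y,y']\subset[0,L)$, divided by $\lambda$, converges in probability to $(y'-y)/v_r(\theta)$.

*Step 2: $\theta\le1$.* The time spent at $i$ during the passage from $i$ to $i+1$ is exponential with mean $1/Q_{i,i+1}$. In the infinite grid,

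$$m_0\ge1/Q_{0,1}\ge(e^{\Delta_0}-1)/Z_1^*,$$

where $Z_1^*$ is $Z_1$ computed with $\Delta_0$ set to zero. The variable $Z_1^*$ is independent of $\Delta_0$, and $Ee^{\Delta_0}=\infty$. Hence $E(1/Q_{0,1})=\infty$ and $v_r(\theta)=0$.

Truncate the means $1/Q_{i,i+1}$ at a constant. The argument for (4.4) and Chebyshev's inequality apply to exponential variables with the truncated means. Letting the constant increase shows that the time to cross any fixed interval, divided by $\lambda$, tends to infinity in probability.

*Step 3: from crossing times to paths.* Write $v=v_r(\theta)$. By compactness it suffices to consider initial states converging to some $s$. A chain started at $0$ lands within $o(1)$ of $0$ at its first step, with probability tending to one. Steps 1 and 2 show that the running maximum of $\xi$ at time $\lambda t$ tends to $\min(s+vt,L)$.

If $\sigma=0$ there are no backward moves. If $\sigma>0$, reversibility bounds the probability of being at $s_i$ at any given time, after starting from $s_j$, by

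$$\pi_i/\pi_j\le Ne^{-\delta\lambda(s_j-s_i)}.$$

This holds for both $\xi$ and $X$. Apply it when $\xi$ first reaches $\min(s+vt,L)-\epsilon$ or above. Since $\Gamma$ is independent of $\xi$ and $\Gamma_n/n\to1$, we obtain $X_{\lfloor\lambda t\rfloor}\to\min(s+vt,L)$ for each $t$.

A union bound over pairs of times shows that, with probability tending to one, $X$ never falls by $\epsilon$ during $O(\lambda)$ steps. Convergence at finitely many times therefore gives uniform convergence, and Lemma 2.1(c) applies. ∎

### 4.4 When Is a Realization Too Low?

For finer random grids the bias competes with sampling noise. The next theorem locates the crossover. Let $\sigma=0$, define $\gamma\in(0,L)$ by $c(\gamma)=K+U_1(0)$, and put

$$I=\int_0^\gamma e^{-ry}dc(y),\qquad \bar y=\frac1I\int_0^\gamma ye^{-ry}dc(y).$$

**Theorem 4.3:** *Let $\sigma=0$, let $c$ be Lipschitz, and let the grid consist of independent uniform draws. Take the short-period limit with $\theta_N\to\infty$, $\log N=o(\lambda)$, and $\sqrt{\lambda^3L/(2N)}\to\chi\in[0,\infty]$. Then, with $\Phi$ the standard normal distribution function,*

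$$\Pr\{V_N(0)<V(0)\}\to\Phi(\bar y\chi).$$

**Proof:** Both chains are nondecreasing, so in (2.1) it is optimal to stop as soon as $c(X_t)\ge K+V(0)$. Hence $K+V(0)$ is the unique root $a$ of

$$(1-\beta)E_0\sum_t\beta^t(a-c(X_t))^+=K,$$

and likewise for $K+V_N(0)$. The left side is strictly increasing for $a>c(0)$. At $a=c(y')$ it equals $\int_0^{y'}(1-E_0\beta^{\tau(y)})\,dc(y)$.

For the true chain, $E_0\beta^{\tau(y)}$ is $G(y)=\beta e^{-ry}$. For the embedded chain it is the function $G_N(y)$ given by (3.4) with $z=\beta$. Define $\gamma_\lambda$ by $c(\gamma_\lambda)=K+V(0)$, so that $\gamma_\lambda\to\gamma$. Then

$$V_N(0)<V(0)\iff\int_0^{\gamma_\lambda}(G_N-G)\,dc<0. \tag{4.5}$$

Fix $L'\in(\gamma,L)$. With probability tending to one, $s_N>L'$. All estimates below are in probability and uniform in $y\le L'$. As $t\to0$ and $\beta\to1$ we have $\psi_\beta''(t)=(1-\beta)(1+o(1))$, so

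$$\psi_\beta(t)=\frac r\lambda\,t\Big[1+(1+o(1))\frac t2\Big]. \tag{4.6}$$

By passing to subsequences, it suffices to treat two cases.

*Case 1: $\theta_N\le\sqrt\lambda$.* Here $\chi=\infty$. Since $Z\le N$ and $Z(0)\ge e^{-\lambda s_1}$, the sum of the $t_l$ in (3.4) is at least $x=(\lambda y-\log N-\lambda s_1)^+$. Convexity gives $\sum\psi_\beta(t_l)\ge N\psi_\beta(x/N)$. Since $\lambda s_1\to0$ and $(\log N)/\lambda=o(1/\theta_N)$, (4.6) yields

$$\log\frac{G_N(y)}{G(y)}\le-\frac1{\theta_N}\Big[\frac{ry^2}{2L}+o(1)\Big].$$

The integral in (4.5) is therefore negative with probability tending to one.

*Case 2: $\theta_N>\sqrt\lambda$.* Put

$$\zeta(y)=\frac{Z(\lambda y)}{\theta_N}-1=\frac1N\sum_i\lambda L\,e^{-\lambda(s_i-y)}1\{s_i\ge y\}-1.$$

Chernoff's bound for the counts in $O(\lambda)$ cells of length about $\epsilon/\lambda$ shows that $\sup_{y\le L'}|\zeta(y)|\to0$. Thus $t_l=-\log(1-1/Z_l)=(1+o(1))/\theta_N$. Equations (3.4) and (4.6) give

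$$\frac{G_N(y)}{G(y)}-1=-(1+o(1))\frac{ry}{2\theta_N}+\frac r\lambda\big[(1+o(1))\zeta(y)-(1+o(1))\zeta(0)\big].$$

The mean of $\zeta(y)$ is $-e^{-\lambda(L-y)}$, which is negligible because $\log N=o(\lambda)$. Its variance is at most $1/(2\theta_N)$. Hence $\int_0^{\gamma_\lambda}|\zeta|\,dc=O(\theta_N^{-1/2})$.

The integral $\int_0^{\gamma_\lambda}\zeta G\,dc$ is an average of $N$ independent variables, which are bounded because $c$ is Lipschitz. It is therefore $O(N^{-1/2})=o(\theta_N^{-1/2})$. It follows that

$$\int_0^{\gamma_\lambda}(G_N-G)\,dc=-\frac{rI}{\lambda\sqrt{2\theta_N}}\Big[(\bar y+o(1))\frac\lambda{\sqrt{2\theta_N}}+\sqrt{2\theta_N}\,\zeta(0)+o(1)\Big].$$

Here $\lambda/\sqrt{2\theta_N}\to\chi$. By Lindeberg's theorem, $\sqrt{2\theta_N}\,\zeta(0)$ is asymptotically standard normal. The result follows from (4.5). ∎

Rust's first experiment illustrates the magnitudes. It has $\lambda=.8$, $L=100$ and linear costs, and its reported threshold of $54.386$ corresponds to $\beta=.95$. The critical size is $N=80$, so his 50 point grids were subcritical. At $N=500$ we get $\bar y\approx18$ and $\bar y\chi\approx4.1$. These figures come from substituting finite parameters into limit formulas, but they agree with his finding that all the realizations were too low.

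## 5. What Changes in Two-Dimensional Problems

Consider two independent durables with additive costs and $\sigma=0$, discretized by (1.1) on $[0,L]^2$. The true value is $V(s')+V(s'')$. For product grids with product weights, the embedded problem separates in the same way, so the biases in Theorem 3.2 add.

Other grids can make the durables age too fast. In rescaled coordinates, take the equally weighted infinite lattice on which $x'+x''\in h\mathbb Z$ and $x'-x''\in\epsilon\mathbb Z$. The line $x'+x''=nh$ contains $2\lfloor nh/\epsilon\rfloor+1$ points of the closed positive quadrant. As $\epsilon\to0$, the mean step of $x'+x''$ therefore tends to

$$h\sum_nn^2e^{-nh}\Big/\sum_nne^{-nh}=h\coth(h/2).$$

This exceeds the true value of $2$.

Self-transitions also cause a failure that no increase in $N$ removes.

**Theorem 5.1:** *Fix all parameters of the unsmoothed two-durable problem, and suppose $\epsilon_1=V(L)+V(0)-c(L)-c(0)>0$. For $N$ independent uniform grid points $(s_i',s_i'')$,*

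$$\liminf_{N\to\infty}\Pr\Big\{\max_i\big[V(s_i')+V(s_i'')-V_N(s_i',s_i'')\big]>\epsilon_1/2\Big\}>0.$$

*In particular, random policy iteration is not uniformly consistent.*

**Proof:** Let $(s',s'')$ be the grid point with the largest first coordinate. It is absorbing when both durables are kept, so $V_N(s',s'')\le c(s')+c(s'')$. Now $s'\to L$ in probability, while $s''$ is uniform on $[0,L]$ for every $N$. The claim follows from the continuity of $V$ and $c$. ∎

The hypothesis holds in Rust's example with $\lambda=.1$. There $\epsilon_1/(1-\beta)\approx75{,}600$ in his units. The same mechanism may explain the drop along one boundary that he reported for a Sobol' grid, although I have not checked this against his points.

## 6. Conclusion

This paper has traced the bias in the discretized replacement problem to the law of motion of the embedded chain. In one dimension, under the conditions of Theorem 3.2, renormalizing the transition density slows the aging of the durable. Among uniformly distributed grids of a given density, equal spacing slows it least. In the short-period limit, random grids stop it altogether unless they have more than one point per mean forward step. Without smoothing, halving the diagonal term reduces the relative error in speed on a Poisson grid from at least order $\theta^{-1}$ to $O(\theta^{-2})$.

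Theorem 3.1 holds for finite grids, but its consequences for value functions are asymptotic. I have not shown that $V_N\le V$ in every finite problem. The results concern the weights (1.1) and do not cover discretization by exact integration over cells. The proofs also depend on the exponential form of the density. It would be useful to know which other densities make equal spacing extremal, and whether random grids slow the chain at every density in two dimensions.
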